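\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cleveref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Edge sums and rank changes in the max-cut SDP]{Edge sums and exponentially many rank changes\\ in the max-cut SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong, Lee and Wei gave threshold conditions for the max-cut semidefinite program (SDP) to have a rank~1 solution on a cycle or on an edge sum of two triangles, and proposed extensions to general edge sums and to series-parallel graphs. We determine limits on such extensions. We construct triangulated $n$-gons, with real weights in $[1/2,3]$, on which the optimal rank changes at least $2^{n-5}$ times as a single weight varies. No series-parallel graph allows more than $2^{O(n)}$ changes, and $2^{\Omega(n/\log n)}$ changes occur even when every other weight is~$1$. For edge sums of triangles with weights given in binary, it is NP-hard to decide whether some value of one weight makes every optimal solution have rank at most~2. Finally, an $n$-vertex edge sum of two graphs with unique, compatible rank~1 solutions can have an optimal solution of rank $n-4$, and the edge sum conjecture of Hong, Lee and Wei is false.

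\emph{Keywords:} Max-cut, Semidefinite program, Rank, Edge sum, Series-parallel graphs, Parametric optimization
\end{abstract}

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ vertices with a real weight $w_{ij}$ on each edge. The \emph{max-cut problem} is to split $V$ into two parts so that the edges between the parts have the largest total weight. Its standard relaxation, used in the algorithm of Goemans and Williamson~\cite{GW}, is the \emph{max-cut SDP}
\[
\max\ \Bigl\{\tfrac12\sum_{ij\in E}w_{ij}(1-X_{ij})\ :\ X\succeq0,\ X_{ii}=1\text{ for all }i\in V\Bigr\}.
\]
Feasible matrices of rank~1 correspond to cuts, so the rank of an optimal solution measures how far it is from being a cut.

Hong, Lee and Wei~\cite{HLW} asked how this rank behaves when graphs are glued together. If two graphs with optimal solutions of ranks $r_1$ and $r_2$ are glued at a vertex, they obtain an optimal solution of rank $r_1+r_2-1$ and one of rank at most $\max(r_1,r_2)$. For two triangles glued along an edge, they describe rank~1 solutions by two thresholds on the weight of that edge. They state a conjecture for arbitrary edge sums and suggest series-parallel graphs as the next class to study.

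One feature of their results holds in every graph. If a cut is optimal for the SDP and separates the ends of an edge $e$, it stays optimal when $w_e$ increases. If it does not separate them, it stays optimal when $w_e$ decreases. So two thresholds on $w_e$ always decide whether there is a rank~1 solution.

In this paper we show that nothing of the kind holds for rank~2, even on graphs built from triangles by edge sums. The number of thresholds can be $2^{n-5}$, and this is the correct order up to the base of the exponential. It can be $2^{\Omega(n/\log n)}$ when all other weights equal~$1$. With weights given in binary, it is NP-hard to tell whether any value of $w_e$ leaves only solutions of rank at most~2. We also show that the ranks of two graphs place almost no restriction on the rank of their edge sum, which disproves the conjecture of~\cite{HLW}.

\subsection*{Related work}
Rank~1 solutions and their uniqueness are studied in~\cite{LP,MW,BGNP}. Bhardwaj~\cite{Bha} shows that deciding whether one exists is NP-complete for unweighted graphs, and notes that it takes polynomial time at bounded treewidth. Bhardwaj and Narayanan~\cite{BN} realize every rank allowed by the Barvinok--Pataki bound as the rank of a unique optimum. Series-parallel graphs always have an optimal solution of rank at most~3~\cite{LV}, and rank~3 can be necessary~\cite{ELV}. The six-vertex graph in \Cref{ex:sun} is the graph $F_3$ of~\cite{ELV}. Deciding whether a partial matrix has a positive semidefinite completion of rank~2 is NP-hard~\cite{ELV2}. That problem searches a convex set for a point of low rank. Our hardness result instead concerns the \emph{largest} optimal rank, as a function of one real parameter.

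Hauenstein, Mohammad-Nezhad, Tang and Terlaky~\cite{HMTT} prove that a one-parameter SDP has finitely many rank transitions. Exponentially many breakpoints are known for parametric linear programs~\cite{Murty} and support vector machines~\cite{GJM}. Those examples design the constraints of the problem. Here the constraints are fixed, the graph has treewidth two, and one weight moves. We know of no earlier superpolynomial lower bound in this setting.

Our constructions repeatedly fold an angle onto itself, an idea familiar from the work of Ben-Tal and Nemirovski~\cite{BTN}. The composition rules in \Cref{lem:compose} are modelled on the series and parallel laws for nonlinear resistors.

\subsection*{Structure}
\Cref{sec:background} fixes notation and recalls the facts we need about 2-trees. \Cref{sec:results} states the theorems, and \Cref{sec:proofs} proves them. \Cref{sec:future} lists the questions that remain.

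\section{Background}\label{sec:background}

\subsection{Max-cut SDP}
A feasible matrix is the Gram matrix of unit vectors $v_i$, which we take in a space of sufficiently large dimension. It is optimal exactly when the vectors minimize the \emph{energy}
\[
\En_G(v)=\sum_{ij\in E}w_{ij}\ip{v_i}{v_j}.
\]
We call such a family of vectors a \emph{minimizer}. As in~\cite{HLW}, $r_P(G)$ is the largest rank of an optimal solution. We write $\rho(G)$ for the smallest.

A dual feasible matrix is a matrix $S\succeq0$ with off-diagonal entries $w_{ij}/4$, where non-edges have weight zero. Strong duality holds, and a feasible pair $X,S$ is optimal if and only if $SX=0$.

\subsection{Edge sums and 2-trees}
An \emph{edge sum} glues two weighted graphs along an edge that has the same weight in both. That edge is counted once. A \emph{2-tree} is a graph obtained from a triangle by repeated edge sums with triangles. Triangulated polygons are examples. A graph is \emph{series-parallel} if it has no $K_4$ minor. For $n\ge3$ this means that it is a spanning subgraph of a 2-tree.

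Let $\Delta_1,\dots,\Delta_{n-2}$ be the triangles of a 2-tree in order of construction, with $\Delta_j$ glued along the edge $f_j$ for $j\ge2$. Given a number $x_{ij}$ for each edge, let $X_\Delta$ and $X_f$ be the corresponding $3\times3$ and $2\times2$ matrices with unit diagonal. The next lemma is a standard case of chordal matrix completion~\cite{GJSW}.

\begin{lemma}\label{lem:complete}
The numbers $x_{ij}$ extend to a feasible matrix if and only if every $X_{\Delta_j}\succeq0$. The smallest rank of an extension is then $\max_j\rank X_{\Delta_j}$, and the largest is
\[
\rank X_{\Delta_1}+\sum_{j\ge2}\bigl(\rank X_{\Delta_j}-\rank X_{f_j}\bigr).
\]
\end{lemma}

\begin{proof}
Place the vectors in order. The data determine the projection of the new vector onto the span of the two vectors of $f_j$, and the length of its orthogonal component. This length is nonzero exactly when $\rank X_{\Delta_j}>\rank X_{f_j}$. The direction of the component is free. It can be chosen inside a fixed space of dimension $\max_j\rank X_{\Delta_j}$, or orthogonal to all earlier vectors.
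\end{proof}

\section{Solutions and Ranks for Edge Sums}\label{sec:results}

\subsection{Varying the weight of one edge}
Fix an edge $e$ of $G$, and let $G_t$ be $G$ with the weight of $e$ replaced by $t$.

\begin{definition}
The edge $e$ \emph{switches $k$ times} in a range $J\subseteq\RR$ if $J$ contains $k$ pairwise disjoint intervals with the following property. For $t$ in any one of them, $G_t$ has a unique optimal solution. Its rank is 2 on a subinterval of positive length and 3 on another.
\end{definition}

In that case both $r_P(G_t)$ and $\rho(G_t)$ change at least $k$ times.

\begin{theorem}\label{thm:polygon}
For every $n\ge6$ there is a triangulated $n$-gon, with real weights in $[1/2,3]$, that has an edge which switches $2^{n-5}$ times in $[1,2]$.
\end{theorem}

The smallest case shows the mechanism.

\begin{example}\label{ex:sun}
Glue a triangle to each side of a central triangle. Give every edge weight $1$, except that the two outer edges of one glued triangle have weights $9/10$ and $t>0$. Optimized separately, the two unweighted glued triangles give their central edges the inner product $-1/2$. The third gives its central edge the inner product
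\[
-\frac12\Bigl(\frac{9}{10t}+\frac{19t}{90}\Bigr),
\]
provided this is at least $-1$. The expression first rises and then falls. It exceeds $-1/2$ between the roots $1.20\ldots$ and $3.52\ldots$ of $19t^2-90t+81$. Between the roots, the three separate optima fit together in rank~3. At both roots they fit together in rank~2.
\end{example}

In \Cref{thm:polygon}, each further vertex doubles the number of switches. The weights there are finely tuned, but almost the same growth occurs without weights.

\begin{theorem}\label{thm:unweighted}
There is a constant $c>0$ such that, for all large $n$, some 2-tree with at most $n$ vertices and all weights equal to $1$ has an edge which switches at least $2^{cn/\log n}$ times in $[1/2,3/2]$. The 2-tree is an edge sum along this edge.
\end{theorem}

The exponent in \Cref{thm:polygon} is optimal up to a constant factor, and the one in \Cref{thm:unweighted} up to a factor $O(\log n)$.

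\begin{theorem}\label{thm:upper}
There is a constant $C$ with the following property. For every series-parallel graph on $n\ge3$ vertices, all real weights and every edge $e$, the real line can be partitioned into at most $C^n$ intervals, possibly single points, on which $r_P(G_t)$ and $\rho(G_t)$ are constant.
\end{theorem}

\subsection{Choosing the weight of one edge}
The pattern of ranks along one weight can encode satisfiability.

\begin{theorem}\label{thm:hard}
Given a 3-CNF formula and an integer $\ell\ge1$ in unary, one can compute in polynomial time a 2-tree $G$ with positive rational weights, written in binary, and an edge $e$ such that:
\begin{itemize}
\item if the formula is satisfiable, then for some $t>0$ the graph $G_t$ has a unique optimal solution, and it has rank~2;
\item otherwise, $\rho(G_t)\ge3$ and $r_P(G_t)\ge\ell+2$ for every real $t$.
\end{itemize}
In particular, for each fixed $\epsilon\in(0,1)$ it is NP-hard to distinguish $\min_t r_P(G_t)\le2$ from $\min_t r_P(G_t)\ge n^{1-\epsilon}$ on weighted 2-trees with $n$ vertices.
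\end{theorem}

\subsection{Max-cut SDP for a single edge sum}
We now drop the restriction to series-parallel graphs. A vertex sum of two graphs with unique rank~1 solutions again has a unique rank~1 solution. An edge sum can imitate an arbitrary graph.

\begin{theorem}\label{thm:single}
Let $H$ be a weighted graph on $m$ vertices, each incident with an edge of nonzero weight. There is an edge sum $G$ of a graph $G_1$ and a triangle $G_2$, with $m+4$ vertices in total, such that:
\begin{itemize}
\item $G_1$ and $G_2$ have unique optimal solutions, which have rank~1 and agree on the shared edge;
\item $\rho(G)=\rho(H)$ and $r_P(G)=r_P(H)+1$.
\end{itemize}
If the weights of $H$ are positive, so are those of $G$.
\end{theorem}

Conjecture~1 of~\cite{HLW} asserts in particular the following. If two graphs have rank~1 solutions that agree on their shared edge $pq$, then for some choice of sign their edge sum has the optimal dual matrix
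\begin{equation}\label{eq:conj}
S_1+S_2-\tfrac14w_{pq}(e_p\pm e_q)(e_p\pm e_q)^T.
\end{equation}
Here $S_1$ and $S_2$ are the two optimal dual matrices, padded with zeros.

\begin{corollary}\label{cor:single}
This conjecture is false. For $n\ge6$, an $n$-vertex edge sum of two positively weighted graphs with unique, agreeing rank~1 solutions can have $r_P=n-4$. Such a sum can also have $\rho=r$, for any $r\ge1$ with $\binom{r+1}2\le n-4$.
\end{corollary}

Every graph satisfies $r_P\le n$ and $\binom{\rho+1}2\le n$~\cite{Pataki}, so both statements are optimal up to the additive constant.

\section{Proofs}\label{sec:proofs}

\subsection{General lemmas on networks}
A \emph{network} $N$ is a weighted graph with two distinguished vertices $p,q$, its \emph{terminals}. We write $N[\lambda]$ for $N$ with $\lambda$ added to the weight of $pq$. The \emph{parallel composition} $N_1\parallel N_2$ identifies both pairs of terminals and adds the energies. The \emph{series composition} $N_1\circ N_2$ identifies the second terminal of $N_1$ with the first terminal of $N_2$, and keeps the other two as terminals.

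\begin{definition}
Let $\sin\theta\ne0$ and $\lambda=\tau/\sin\theta$. The pair $(\theta,\tau)$ is a \emph{state} of $N$ of rank $r$ if exactly one optimal solution of $N[\lambda]$ has $X_{pq}=\cos\theta$, and that solution has rank $r$. The state is \emph{strict} if $N[\lambda]$ has no other optimal solution.
\end{definition}

One may think of $\tau$ as the torque needed to hold the terminals at angle $\theta$. The pairs $(\theta,\tau)$, $(-\theta,-\tau)$ and $(\theta+2\pi,\tau)$ describe the same state. A single edge of weight $b$ has the rank~2 states $(\theta,-b\sin\theta)$.

\begin{lemma}\label{lem:compose}
Let $(\theta_1,\tau_1)$ be a state of $N_1$ of rank $r$, and let $(\theta_2,\tau_2)$ be a state of $N_2$ of rank~2.
\begin{enumerate}
\item[(a)] If $\theta_1=\theta_2$, then $(\theta_1,\tau_1+\tau_2)$ is a state of $N_1\parallel N_2$ of rank $r$. It is strict if either given state is strict.
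\item[(b)] If $\tau_1=\tau_2=\tau$ and $\tau\sin\theta_1\sin\theta_2\sin(\theta_1+\theta_2)>0$, then $(\theta_1+\theta_2,\tau)$ is a strict state of $N_1\circ N_2$ of rank $r$. In its optimal solution, the terminals of $N_i$ have inner product $\cos\theta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_i=\sin\theta_i$. In the given state of $N_2$, every vector is a fixed linear combination of the two terminal vectors, because the rank is 2 and $s_2\ne0$.

For (a), the energy is the sum of the energies of $N_1[\tau_1/s_1]$ and $N_2[\tau_2/s_2]$. The given solutions agree on the terminals, so the summands can be minimized simultaneously. Hence every minimizer of the sum minimizes both, and the claims follow.

For (b), let $z$ be the identified vertex and $s=\sin(\theta_1+\theta_2)$. Up to a constant, the energy of $(N_1\circ N_2)[\tau/s]$ is
\[
\En_{N_1[\tau/s_1]}+\En_{N_2[\tau/s_2]}+\frac{\tau}{2s_1s_2s}\,\bigl|s_2v_p-sv_z+s_1v_q\bigr|^2 .
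\]
The square has a positive coefficient. It vanishes when $v_p,v_z,v_q$ lie in a plane at polar angles $0,\theta_1,\theta_1+\theta_2$, and this position allows the first two terms to be minimized as well. So every minimizer minimizes all three terms. A linear relation with nonzero coefficients among three unit vectors determines their inner products. The solution on $N_1$ is therefore the given one, and all remaining vectors are fixed combinations of $v_p$ and $v_z$.
\end{proof}

For $0<\theta<\pi$, put two unit edges in series, both in the state $(\pi-\theta/2,-\sin(\theta/2))$. Part (b) gives the strict state $(\theta,\sin(\theta/2))$. Now place $k\ge1$ such paths in parallel with an edge of weight $c$. By (a), this network has the strict rank~2 states
\begin{equation}\label{eq:book}
\bigl(\theta,\ k\sin(\theta/2)-c\sin\theta\bigr),\qquad 0<|\theta|<\pi .
\end{equation}
We call it $T_c$ when $k=1$, and $B_k$ when $c=1$. The unweighted triangle is $T=T_1=B_1$.

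A \emph{switch} of $N$ is a continuous injective path of states, indexed by $s\in[-1,1]$ and with $0<\theta<\pi$, whose rank is 3 for $s<0$ and 2 for $s\ge0$. On strict states with $0<\theta<\pi$, the number $\lambda=\tau/\sin\theta$ determines $\theta$ and hence $\tau$. So $k$ disjoint switches of strict states give $k$ disjoint intervals of $\lambda$, and the edge $pq$ switches $k$ times.

\begin{lemma}\label{lem:seed}
Let $\pi/2<\gamma<\pi$ and $c=1/(2\cos(\gamma/2))$. Then $T_c\circ T_c$ has a switch in every neighborhood of $(2\pi-2\gamma,0)$.
\end{lemma}

\begin{proof}
The torque in \eqref{eq:book} is $h_c(\theta)=\sin(\theta/2)(1-2c\cos(\theta/2))$. It vanishes at $\gamma$ and is negative on $(0,\gamma)$. For small $s>0$, \Cref{lem:compose}(b) gives the rank~2 state $(2\pi-2\gamma+2s,\,-h_c(\gamma-s))$.

When $\lambda=0$, the minimizers are the configurations in which both triangles are in the state $(\gamma,0)$. Unit vectors with pairwise angles $\gamma,\gamma,\theta$ exist for $0<\theta\le2\pi-2\gamma$, and are independent unless $\theta=2\pi-2\gamma$. They determine the other two vectors. Thus $(2\pi-2\gamma+2s,0)$ is a state of rank~3 for small $s<0$, and of rank~2 for $s=0$. The two pieces form a switch.
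\end{proof}

\subsection{Triangulated polygons}

\begin{proof}[Proof of \Cref{thm:polygon}]
We prove the following by induction on $m\ge0$. For every $\delta>0$ there is a triangulated $(m+5)$-gon $N_m$, with weights in $[1/2,3]$ and terminals joined by a side, that has $2^m$ disjoint switches within distance $\delta$ of $(3\pi/4,-1)$.

For $m=0$, use \Cref{lem:seed} with $\gamma=5\pi/8$, so that $c\approx0.9$, and add a parallel edge of weight $\sqrt2$.

For the inductive step, take $N_m$ for a small $\delta'>0$. Form $N_{m+1}$ by adding an edge of weight $b=1+2\delta'$ in series and then an edge of weight $2\sqrt2$ in parallel. This glues one triangle to a side of the polygon, and the new terminals are again joined by a side.

Let $(\theta,\tau)$ lie on one of the switches of $N_m$. Since $0<-\tau<b$, the edge of weight $b$ has two distinct states with torque $\tau$, at the angles
\[
\psi_\pm=\pi/2\pm\arccos(-\tau/b).
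\]
Both sums $\theta+\psi_\pm$ are close to $5\pi/4$, and $\tau<0$, so \Cref{lem:compose}(b) applies. Writing $\theta_\pm=2\pi-\theta-\psi_\pm$, we obtain two strict states
\[
\bigl(\theta_\pm,\ -\tau-2\sqrt2\sin\theta_\pm\bigr)
\]
of $N_{m+1}$, of the same rank as $(\theta,\tau)$. They depend continuously on $(\theta,\tau)$, and tend uniformly to $(3\pi/4,-1)$ as $\delta'\to0$.

A new state determines $\tau$. Being strict, it also determines the angle $\psi_\pm$ across the edge of weight $b$, hence the sign and $\theta$. So the two maps are injective and have disjoint images. This gives $2^{m+1}$ disjoint switches and completes the induction.

Take $m=n-5\ge1$ and $\delta$ small. The states are strict, and the weight $2\sqrt2+\tau/\sin\theta$ of the terminal edge is close to $\sqrt2$ on all of them.
\end{proof}

\subsection{Unweighted 2-trees}
Without weights we cannot tune $b$. Instead we build small unweighted networks whose preferred angle misses $2\pi/3$ by a controlled amount. Put $\beta=2\pi/3$ and $\eta=1/5$. By \eqref{eq:book}, $T$ has the states $(\beta+x,h(x))$ and $B_k$ has the states $(\varphi,g_k(\varphi))$, where
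\[
h(x)=\sin\tfrac{\beta+x}2-\sin(\beta+x),\qquad g_k(\varphi)=k\sin\tfrac\varphi2-\sin\varphi .
\]
We use the following elementary facts.
\begin{itemize}
\item $h(0)=0$, and $1/2\le h'\le1$ on $[-\eta,\eta]$.
\item For $k=2,3$, the function $g_k$ is an odd increasing bijection from $(-\pi,\pi)$ to $(-k,k)$. On $[-2\eta,2\eta]$ we have $g_2'\le1$ and $1/2\le g_3'\le1$.
\item $g_2(\varphi)=2\sin\frac\varphi2\,(1-\cos\frac\varphi2)$ is at most $\varphi^3/8$ on $[0,\pi)$, and at least $\varphi^3/16$ on $[0,2\eta]$.
\end{itemize}

\begin{definition}
A \emph{rod} is an unweighted 2-tree $R$ with adjacent terminals that has strict rank~2 states $(\beta+x,h_R(x))$ for all $|x|\le\eta$, where $h_R$ has difference quotients in $[1/2,2]$ and has a zero. This zero is the \emph{offset} of $R$.
\end{definition}

Call a network \emph{open} if it is a series composition of two networks, each a unit edge or an unweighted 2-tree with adjacent terminals. The parallel composition of an open network with an unweighted 2-tree that has adjacent terminals is again such a 2-tree.

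We produce rods as follows. Suppose an open network $U$ has rank~2 states $(\beta+y,F(y))$ for $|y|\le\eta$, where $F$ has difference quotients in $[0,1]$. If $F+h$ has a zero, then $U\parallel T$ is a rod with that offset, by \Cref{lem:compose}(a).

\begin{lemma}\label{lem:rods}
There is $\epsilon_0\in(0,\eta]$ with the following property. For every $a\in(0,\epsilon_0]$ and either sign, some rod with $O(\log\log(1/a))$ vertices has an offset of that sign and of absolute value in $[a/5,a]$.
\end{lemma}

\begin{proof}
\emph{Step 1: one rod of each sign.} Let $U=B_2\circ B_2$. \Cref{lem:compose}(b) gives $F(y)=g_2((\beta+y)/2)$, whose derivative lies in $[0,1]$. With $\theta=\beta+y$ we have $F+h=2\sin(\theta/4)-\sin\theta$. This equals $1-\sqrt3/2>0$ at $y=0$ and is less than $-0.03$ at $y=-\eta$. So $U\parallel T$ is a rod with negative offset.

Next let $U$ be a unit edge in series with $B_2$. For $0<\varphi\le5/4$ put $u=g_2(\varphi)\in(0,1/4)$. Composing the states $(\pi-\arcsin u,-u)$ and $(-\varphi,-u)$ gives the state
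\[
(\pi-\arcsin u-\varphi,\ -u).
\]
As $\varphi$ increases, the angle decreases through all of $[\beta-\eta,\beta+\eta]$, and it decreases at least as fast as $-u$. So $F=-u$ has difference quotients in $[0,1]$, and $F(0)<0$. At $y=\eta$ we have $\varphi<0.85$, so $u<0.08<h(\eta)$. This gives a rod with positive offset. Let $\epsilon_0$ be the smaller of the absolute values of these two offsets.

\emph{Step 2: shrinking an offset.} Let $R$ be a rod with offset $\epsilon\ne0$, let $k\in\{2,3\}$, and let $U=R\circ B_k$. For $|x|\le\eta$ put
\[
\tau=h_R(x),\qquad \varphi=g_k^{-1}(\tau),\qquad y=x+\varphi .
\]
The map $x\mapsto y$ is continuous and increasing. Its image contains $[-\eta,\eta]$, because $h_R(-\eta)\le0\le h_R(\eta)$. We keep only those $x$ with $|y|\le\eta$, so that $|\varphi|\le2\eta$.

If $\tau\ne0$, then $(\beta+y,\tau)$ is a rank~2 state of $U$ by \Cref{lem:compose}(b). The same holds for $\tau=0$. Indeed, the least energy of $B_k$ at terminal angle $\varphi\in[0,\pi]$ is $\cos\varphi-2k\cos(\varphi/2)$, which is minimized only at $\varphi=0$. So in a minimizer of $B_k$ the terminal vectors coincide and the other vectors are opposite to them.

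Since $g_k'\le1$, the function $F(y)=\tau$ has difference quotients in $(0,1]$, and $F(\epsilon)=0$. Hence $U\parallel T$ is a rod whose offset $\epsilon'$ lies strictly between $0$ and $\epsilon$. At $y=\epsilon'$ we have $\tau=-h(\epsilon')$, and both $\epsilon-x$ and $-\varphi$ have the sign of $\epsilon$. Therefore
\[
|\epsilon|=|\epsilon'|+|\epsilon-x|+|\varphi|,\qquad
\tfrac12|\epsilon'|\le|\tau|\le|\epsilon'|,\qquad
\tfrac12|\tau|\le|\epsilon-x|\le2|\tau| .
\]
For $k=3$ we have $|\tau|\le|\varphi|\le2|\tau|$, and so
\begin{equation}\label{eq:linear}
|\epsilon|/5\le|\epsilon'|\le4|\epsilon|/7 .
\end{equation}
For $k=2$ we have $|\varphi|^3/16\le|\tau|\le|\varphi|^3/8$ and $|\varphi|\le|\epsilon|\le4|\tau|+|\varphi|\le2|\varphi|$, and so
\begin{equation}\label{eq:cubic}
|\epsilon|^3/128\le|\epsilon'|\le|\epsilon|^3/4 .
\end{equation}
Each of these operations adds $O(1)$ vertices and preserves the sign of the offset.

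\emph{Step 3: reaching $a$.} Put $a'=30a^{1/3}$. If $a'>\epsilon_0$, then $a$ is bounded below by a constant, and we start from a rod of Step~1. Otherwise, we recursively build a rod for $a'$ and apply \eqref{eq:cubic}, obtaining an offset of absolute value in $[a,6750a]$. In both cases, a bounded number of applications of \eqref{eq:linear} brings the absolute value into $[a/5,a]$. Since $\log(1/a')\le\frac13\log(1/a)$, the recursion has depth $O(\log\log(1/a))$.
\end{proof}

\begin{lemma}\label{lem:double}
Let $0<4000\delta\le\epsilon_0$. Suppose an open network $N$ has $k$ disjoint switches in the box $|\theta-\beta|,|\tau|\le\delta$. Then some open network with $O(\log\log(1/\delta))$ more vertices has $2k$ disjoint switches in the box $|\theta-\beta|,|\tau|\le4000\delta$.
\end{lemma}

\begin{proof}
Take a rod $R_1$ with offset in $[-20\delta,-4\delta]$ and a rod $R_2$ with offset in $[200\delta,1000\delta]$. The new network is
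\[
N'=\Bigl(\bigl((N\parallel R_1)\circ R_2\bigr)\parallel B_3\Bigr)\circ T .
\]
It is open. We follow a state $(\beta+x,\tau)$ in the given box through the four compositions.

First, $N\parallel R_1$ has the state $(\beta+x,\tau_1)$, where
\[
\tau_1=\tau+h_{R_1}(x)\in[\delta/2,43\delta].
\]
Write this state as $(-\beta-x,-\tau_1)$. The point $x_2=h_{R_2}^{-1}(-\tau_1)$ exists and lies in $[114\delta,1000\delta]$. Series composition with the state $(\beta+x_2,-\tau_1)$ of $R_2$ gives $(\varphi,-\tau_1)$, where
\[
\varphi=x_2-x\in[113\delta,1001\delta].
\]
Parallel composition with $B_3$ gives $(\varphi,\sigma)$, where
\[
\sigma=g_3(\varphi)-\tau_1\in[13\delta,1001\delta].
\]
This state can be written as $(\pm\varphi,\pm\sigma)$ with either common sign. Since $\sigma>0$, \Cref{lem:compose}(b) applies for both signs and gives the two states
\[
\bigl(\beta\pm\varphi+h^{-1}(\pm\sigma),\ \pm\sigma\bigr)
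\]
of $N'$. They lie in the required box, have the rank of the original state, and depend continuously on it. From either of them we recover, in order, the sign and $\sigma,\varphi,\tau_1,x_2,x,\tau$. So the two maps are injective and have disjoint images.
\end{proof}

\begin{proof}[Proof of \Cref{thm:unweighted}]
Let $m\ge2$ and $\delta_j=\epsilon_0\,4000^{\,j-m-1}$. By \Cref{lem:seed} with $\gamma=\beta$, the open network $T\circ T$ has a switch in the box of size $\delta_0$ about $(\beta,0)$. Applying \Cref{lem:double} $m$ times gives an open network $N$ with $O(m\log m)$ vertices and $2^m$ disjoint switches in the box of size $\delta_m$.

The graph $N\parallel T$ is an unweighted 2-tree and an edge sum along its terminal edge. By \Cref{lem:compose}(a), it has $2^m$ disjoint switches of strict states. On them $|\lambda|\le2\delta_m/\sin(\beta+\eta)<1/2$, so the weight $1+\lambda$ lies in $[1/2,3/2]$. Take $m$ to be a small constant multiple of $n/\log n$.
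\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of \Cref{thm:upper}]
By adding edges of weight zero, we may assume that $G$ is a 2-tree. By \Cref{lem:complete}, the SDP amounts to minimizing $\sum w_{ij}x_{ij}$ subject to $X_\Delta\succeq0$ for every triangle $\Delta$. The point $x=0$ is strictly feasible. By duality, a feasible $x$ is optimal if and only if there are $3\times3$ matrices $Z_\Delta\succeq0$ with
\[
\operatorname{Tr}(Z_\Delta X_\Delta)=0\ \text{ for all }\Delta,\qquad
\sum_{\Delta\ni i,j}(Z_\Delta)_{ij}=w_{ij}\ \text{ for all }ij\in E .
\]
Set $w_e=t$ and regard $(t,x,Z)$ as $O(n)$ real variables. Consider the polynomials defining these equations, together with all principal minors of all $X_\Delta$ and $Z_\Delta$. There are $O(n)$ of them, each of degree at most~3. Their signs determine whether the optimality conditions hold. By \Cref{lem:complete}, the signs also determine the smallest and largest rank of an extension of $x$.

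There are $2^{O(n)}$ sign patterns. Replace each strict inequality $\pm f>0$ by an equation $\pm fu^2=1$ with a new variable $u$. Then the set realizing a pattern is the projection of a real algebraic set in $O(n)$ variables, defined by equations of degree at most~5. A real algebraic set in $\RR^k$ defined by equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components~\cite{Milnor}. So the values of $t$ at which a given pattern occurs form a union of $2^{O(n)}$ intervals.

The endpoints of all these intervals cut $\RR$ into $2^{O(n)}$ points and open intervals. On each of them the set of patterns that occur is constant, and hence so are $r_P(G_t)$ and $\rho(G_t)$.
\end{proof}

\subsection{Hardness of rank two}
We use three gadgets. Write $\alpha(ij)$ for the angle between $v_i$ and $-v_j$, and fix a tolerance $\xi\in(0,1)$. For $\theta,\gamma\in[0,\pi]$ we have
\begin{equation}\label{eq:cos}
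|\cos\theta-\cos\gamma|\ge2\sin^2\bigl((\theta-\gamma)/2\bigr)\ge(\theta-\gamma)^2/5 .
\end{equation}

A \emph{brace} of angle $\gamma\in(0,\pi)$ and stiffness $K$ is an edge of weight $K$, together with a new vertex joined to both of its ends by edges of weight $2K\cos(\gamma/2)$. Suppose the ends of the edge form the angle $\theta$. Minimizing over the new vertex gives, up to a constant, the energy
\begin{equation}\label{eq:brace}
2K\bigl(\cos(\theta/2)-\cos(\gamma/2)\bigr)^2\ \ge\ K(\theta-\gamma)^4/200 .
\end{equation}
The left side decreases up to $\gamma$, increases after it, and has no other critical point in $(0,\pi)$. If $\theta<\pi$, the best vector for the new vertex is a multiple of the sum of the other two.

A \emph{fold} at $\gamma$ on an edge $pq$ adds a vertex $z$, a brace of angle $\gamma$ and stiffness $K$ on $qz$, and an \emph{output edge} $pz$ of weight $M$. Further gadgets, of total weight $W>0$, are attached along $pz$. We require
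\[
M\ge10W/\xi^2,\qquad K\ge400(M+W)/\xi^4 .
\]

\begin{lemma}\label{lem:fold}
In every minimizer, the angle between $v_q$ and $v_z$ is within $\xi$ of $\gamma$, and $\alpha(pz)$ is within $\xi$ of $|\alpha(pq)-\gamma|$. If moreover $\sin\alpha(pz)\ge\xi$, then $v_p,v_q,v_z$ are linearly dependent.
\end{lemma}

\begin{proof}
Let $\theta$ be the angle between $v_p$ and $v_z$, and put $\theta^*=\pi-|\alpha(pq)-\gamma|$. There is a unit vector at angle $\gamma$ from $v_q$ and $\theta^*$ from $v_p$. Move $v_z$ there and optimize the extra vertex of the brace. The further gadgets gain at most $2W$ in energy. So the original excess energy $D\ge0$ of the brace satisfies
\[
D+M(\cos\theta-\cos\theta^*)\le2W .
\]
Thus $D\le2(M+W)$, and \eqref{eq:brace} gives the first claim. The same inequality and \eqref{eq:cos} give $\theta\ge\theta^*-\xi$. The triangle inequality for the angles among $-v_p,v_q,v_z$ gives $\alpha(pz)\ge|\alpha(pq)-\gamma|-\xi$. This proves the second claim.

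If the three vectors are independent, we can increase $\theta$ by a small $s>0$ by moving $v_z$ at a fixed angle from $v_q$. The energy of the brace can be kept unchanged. Some orthogonal map fixing $v_p$ takes the old $v_z$ to within distance $s$ of the new one. Apply it to the vertices of the further gadgets. The total energy changes by at most $(W-M\sin\theta)s+o(s)$, which is negative when $\sin\theta\ge\xi$.
\end{proof}

A \emph{detector} on an edge $pq$ adds a vertex $z$ and braces of stiffness $1$ on $pz$ and $qz$, with angles $\gamma_1>\gamma_2$, where $\gamma_1+\gamma_2<\pi$. Nothing else is attached to it. Put $I=(\gamma_1-\gamma_2,\gamma_1+\gamma_2)$.

\begin{lemma}\label{lem:detect}
In a minimizer, let $\theta$ be the angle between $v_p$ and $v_q$. Then $v_p,v_q,v_z$ are independent if and only if $\theta\in I$. If $\gamma_1+\gamma_2<\theta<\pi$, all vectors of the detector lie in the plane of $v_p$ and $v_q$.
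\end{lemma}

\begin{proof}
Independent unit vectors with pairwise angles $\gamma_1,\gamma_2,\theta$ exist exactly when $\theta\in I$. In that case both braces can attain their minima, so they do. Conversely, if $v_p,v_q,v_z$ are independent, then moving $v_z$ varies the two brace angles independently. Both must be critical for \eqref{eq:brace}, so they equal $\gamma_1$ and $\gamma_2$, and $\theta\in I$.

Now let $\gamma_1+\gamma_2<\theta<\pi$. Then $v_z$ lies in the plane. The first brace cannot have angle $\pi$, since the angles $(\theta-\gamma_2,\gamma_2)$ would give a smaller energy. By symmetry neither can the second. So the two extra vectors also lie in the plane.
\end{proof}

\begin{proof}[Proof of \Cref{thm:hard}]
Number the variables $1,\dots,k$. We may assume that variables $1$ and $k$ occur in no clause, that no clause contains a variable twice, and that there is at least one clause. Put $d=\pi/2^{k+1}$ and $\xi=2^{-k}/(10k)$, so that $(2k+7)\xi<d/2$. Encode an assignment $s\in\{\pm1\}^k$ by the angle
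\[
a(s)=\frac\pi2+\sum_{i=1}^ks_i\frac{\pi}{2^{i+1}} .
\]
These angles are the odd multiples of $d$ in $(0,\pi)$.

\emph{A clause as a sequence of folds.} The assignments that falsify a clause $\Gamma$ are encoded by a set
\[
A_\Gamma=\{b_0\pm b_1\pm\dots\pm b_f\}.
\]
Here $b_0\in(0,\pi)$, and $b_1>\dots>b_f$ are the numbers $\pi/2^{i+1}$ for the variables $i$ outside $\Gamma$. In particular $b_1=\pi/4$, $b_f=d$, and $b_0,\dots,b_{f-1}$ are even multiples of $d$. For $j\ge1$, each $b_j$ exceeds the sum of the later ones. Therefore
\[
\dist(\alpha,A_\Gamma)=\bigl|\cdots\bigl||\alpha-b_0|-b_1\bigr|\cdots-b_f\bigr| .
\]
This distance is less than $\pi/2$ for $\alpha\in[0,\pi]$, because $A_\Gamma$ contains two points of $(0,\pi)$ that differ by $\pi/2$.

The \emph{branch} of $\Gamma$ is a chain of folds at $b_0,b_1,\dots,b_f,\pi/2$, each on the output edge of the previous one. On the last output edge we put a detector with angles $\pi/2$ and $3d/2$. We perturb every brace angle $\gamma$ by at most $\xi$ so that $\cos(\gamma/2)$ is a rational with $O(k)$ bits. Choosing $M$ and $K$ from the end of the branch backward gives weights with $O(k^2)$ bits.

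The maps $\alpha\mapsto|\alpha-\gamma|$ are 1-Lipschitz. So \Cref{lem:fold} shows that, in every minimizer, each value of $\alpha(\cdot)$ along the branch is within $2(k+2)\xi$ of the value given by the unperturbed maps. For an input $\alpha$, the last of these nominal values is $\pi/2-\dist(\alpha,A_\Gamma)$. The nominal angle at the detector is thus
\[
\pi/2+\dist(\alpha,A_\Gamma).
\]
The endpoints of $I$ are within $2\xi$ of $\pi/2\pm3d/2$.

\emph{The graph.} Attach $\ell$ copies of every branch to one edge $e=pq$, and let $W_0$ be their total weight. Join one more vertex to $p$ and $q$ by edges of weight $M_0=800W_0/\xi^4$. Give $e$ weight $1$. The result $G$ is a 2-tree with positive rational weights, computable in polynomial time.

\emph{Unsatisfiable formulas.} Take any real $t$ and any minimizer of $G_t$. The angle $\alpha(pq)$ is within $d$ of some $a(s)$, and $s$ falsifies some clause $\Gamma$. In each copy of its branch, the nominal angle at the detector lies in $[\pi/2,\pi/2+d]$, so the true angle lies in $I$. By \Cref{lem:detect}, these $\ell$ detectors contain triangles of rank~3. Thus $\rho(G_t)\ge3$. Gluing these detectors last in \Cref{lem:complete} gives $r_P(G_t)\ge\ell+2$.

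\emph{Satisfiable formulas.} Let $s$ satisfy the formula. Put $\theta^*=\pi-a(s)$ and $t=M_0/(2\cos(\theta^*/2))$. The edge $e$ and the last vertex then form a brace of angle $\theta^*$ and stiffness $t\ge M_0/2$. In a minimizer its excess energy is at most $2W_0$, so \eqref{eq:brace} gives $|\alpha(pq)-a(s)|\le\xi$.

Follow the input $a(s)$ along any branch. Before the fold at $b_f$, the nominal values are odd multiples of $d$. That fold produces $\dist(a(s),A_\Gamma)$, which is a nonzero even multiple of $d$ and so lies in $[2d,\pi/2-2d]$. The last nominal value lies in the same interval. Hence all true values lie in $[d/2,\pi-d/2]$, and their sines are at least $\xi$.

By \Cref{lem:fold} and induction along the branch, every output edge spans the plane of $v_p$ and $v_q$. The braces on $e$ and in the folds have angles less than $\pi$, so their extra vectors lie in this plane. The true angle at the detector exceeds the upper endpoint of $I$ and is less than $\pi$. So the detector lies in the plane too, by \Cref{lem:detect}.

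Thus every optimal solution has rank exactly~2. If there were two of them, the line through them would meet the optimal set in a segment whose endpoints have smaller rank than its interior. So the solution is unique.

Finally, $n\le\ell P$, where $P$ is polynomial in the size of the formula. Taking $\ell=\lceil P^{1/\epsilon}\rceil$ gives $\ell\ge n^{1-\epsilon}$.
\end{proof}

\subsection{Max-cut SDP for a single edge sum}

\begin{proof}[Proof of \Cref{thm:single}]
Let $Q$ be four times an optimal dual matrix of $H$. For any vectors $u_i$, write $Q(u)=\sum_{i,j}Q_{ij}\ip{u_i}{u_j}\ge0$. On unit vectors, $Q(v)$ equals $2\En_H(v)$ plus a constant, and it vanishes exactly on the minimizers.

No row of $Q$ is zero. So we can choose $a\in\RR^m$ such that $z=Qa$ satisfies
\[
|z_i|>2\sum_j|w_{ij}|\qquad\text{for all }i .
\]
If $H$ has positive weights, take $a$ to be a large multiple of the all-ones vector, so that every $z_i>0$. Fix $M>5a^TQa$. Form $G$ by adding four vertices $p,q,y,y'$ to $H$, with weights
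\[
w_{pq}=3M,\quad w_{py}=w_{py'}=2M,\quad w_{qy}=w_{qy'}=10M,\quad w_{ip}=w_{iy}=z_i\ \ (i\in V(H)).
\]
Let $G_1=G-y'$, and let $G_2$ be the triangle $pqy'$.

\emph{The summands.} Put $A=v_p+v_y$, $B=v_q+v_y$ and $D=v_p+v_q$. Up to a constant, twice the energy of the triangle $pqy$ is
\[
M\bigl(-2|D-B|^2+10|B|^2+3|D|^2\bigr)=M\bigl(4|B|^2+|2B+D|^2\bigr).
\]
It is minimized exactly when $v_p=v_y=-v_q$. The same calculation applies to $G_2$.

Put $\sigma_i=-\sgn z_i$ and $u_i=\sigma_iv_i$. Up to a constant, twice the energy of the other edges of $G_1$ is
\[
\sum_i|z_i|\bigl(|u_i-v_p|^2+|u_i-v_y|^2\bigr)-\sum_{ij\in E(H)}w_{ij}\sigma_i\sigma_j|u_i-u_j|^2 .
\]
We have $|u_i-u_j|^2\le2|u_i-v_p|^2+2|u_j-v_p|^2$. By the choice of $z$, the expression is therefore nonnegative, and it vanishes exactly when $u_i=v_p=v_y$ for all $i$. So $G_1$ and $G_2$ have unique optimal solutions, both of rank~1 with $X_{pq}=-1$.

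\emph{The sum.} Define $A',B'$ like $A,B$, with $y'$ in place of $y$, and put
\[
P(A,B)=2|A|^2+10|B|^2-\tfrac32|A-B|^2\ \ge\ \tfrac15\bigl(|A|^2+|B|^2\bigr).
\]
Note that $A-B=A'-B'=v_p-v_q$. Up to a constant, $2\En_G$ equals
\[
Q\bigl((v_i+a_iA)_i\bigr)-(a^TQa)|A|^2+MP(A,B)+MP(A',B').
\]
By the choice of $M$, this is nonnegative. It vanishes exactly when $A=B=A'=B'=0$ and $Q(v)=0$. So a minimizer of $G$ consists of any minimizer of $H$ together with an arbitrary unit vector $v_p=v_q=-v_y=-v_{y'}$. This vector may lie inside or outside the span of the others, which gives both rank formulas.
\end{proof}

\begin{proof}[Proof of \Cref{cor:single}]
In the graph just constructed, the two rank~1 solutions combine into a cut vector $x$ with $x_p=-x_q$. Suppose \eqref{eq:conj} were dual feasible. Its $pq$ entry must be $w_{pq}/4$, which forces the plus sign. The matrix then annihilates $x$, so $xx^T$ is optimal. But every optimal solution of $G$ has $X_{pq}=1$.

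For the ranks, put $m=n-4$. The unweighted graph $K_m$ has $r_P=m-1$, since its minimizers are the configurations with $\sum v_i=0$. This gives $r_P(G)=n-4$. If $\binom{r+1}2\le m$, some connected unweighted graph on $m$ vertices has a unique optimal solution of rank $r$~\cite[Theorem~1.2]{BN}. Taking this graph as $H$ gives $\rho(G)=r$.
\end{proof}

\section{Future work}\label{sec:future}

\Cref{thm:polygon,thm:upper} determine the largest number of rank changes on series-parallel graphs as $2^{\Theta(n)}$, but they do not determine the base. We do not know whether it is larger than~$2$. We also do not know whether general graphs allow more than exponentially many changes.

The logarithm in \Cref{thm:unweighted} comes from building a separate rod for each of the scales $\delta_j$. It would be interesting to remove it, or to show that it is necessary for unweighted series-parallel graphs. Finally, the reduction in \Cref{thm:hard} uses exponentially large weights. Whether the problem remains NP-hard on unweighted 2-trees is open.

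\end{document}
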